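# Optimal Attack Identification from Sensitivity Information in Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attacks on a network of nonlinear systems should be located without collecting the models of its subsystems. Braun, Albrecht and Lucia proved that one exchange of sensitivities reveals the attacked inputs if the sensitivity matrix has full column rank, every attack component exceeds a quadratic function of the total disturbance, and a tolerance depending on the unknown attack is supplied. We remove the tolerance, relax the rank assumption, localize the condition, and show that its constant is optimal. We then determine what further sensitivities achieve. In normalized units, for small attacks of size at most $\rho$ on at most $s\ge2$ inputs, $r$ exchanges of $N$ sensitivities resolve components down to $(\Theta(\rho))^{2^r}N^{-(2^{r+1}-2)/(s-1)}$, and no method does better. Finally, we identify every attack that sparse recovery with the complete model would identify, whatever its size, from a number of sensitivities of optimal order.

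## I. INTRODUCTION

When an actuator of a networked control system is compromised, the physical couplings carry the disturbance to other subsystems. Locating its origin requires model knowledge, which the operators of the subsystems may not wish to disclose. We ask how much they have to disclose.

Following [1], each subsystem $I$ evolves as
$$
x_I^+=f_I(x_I,\,u_I+\Delta a_I,\,z_{\mathcal N_I}),\qquad z_I=h_I(x_I), \tag{1}
$$
with state $x_I$, intended input $u_I$, attack $\Delta a_I$, and couplings $z_{\mathcal N_I}$ from its neighbors. A coordinator sees the deviations $\Delta z$ of the couplings from their nominal values $\bar z$ and receives Jacobians from the subsystems. Its task is to find the support of the actual attack $\Delta\hat a$.

The main result of [1], its Theorem 2, shows that a relaxed $\ell_0$-problem with tolerance $\varepsilon$ does so if
$$
\min_{i:\,\Delta\hat a_i\ne0}|\Delta\hat a_i|\;>\;\varepsilon\;\ge\;\frac{K}{\sigma_{\min}}\big(\|\Delta\hat a\|_1+M\|\Delta z\|_1\big)^2. \tag{2}
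$$
Here $K$ bounds the second derivatives, $M$ is the maximum degree of the network, and the input Jacobian must have full column rank, with least singular value $\sigma_{\min}$. This excludes systems with more inputs than couplings, large attacks, and attacks that combine strong and weak components. The tolerance must also be fitted to the unknown attack.

### A. Related Work

Attack identification in linear systems is treated in [4]. For nonlinear systems, the closest works are [1] and its journal continuation [2], which analyze a linearization at the nominal point. We know [2] only through its abstract and the account in [3], so we compare constants with [1]. Theorem 1(c) below limits every method based on that linearization. The later paper [3] solves nonlinear problems with complete local models and leaves guarantees for future work. Nonlinear compressed sensing [5], [6] gives recovery algorithms under restricted isometry assumptions, with the model available to the decoder.

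Several of our tools are classical. Conditions on sets of $2s$ columns are standard in sparse recovery [7]. Retaining all candidates consistent with the data is the principle of set-membership estimation [8], and repeated squaring of the error is that of Newton's method. Our count of evaluations adapts the packing analysis of the Piyavskii–Shubert algorithm, see [9]. Hiding smooth perturbations from an algorithm is a standard way to prove lower bounds [10].

A doubly logarithmic lower bound for second-order convex optimization appears in [11]. Recent lower bounds for Gauss–Newton methods [12] let the dimension grow with the number of linearizations. Ours concern supports, hold in fixed dimension, and cover randomized methods with batches of evaluations.

### B. Contribution

- **One exchange.** Theorem 1 uses the sensitivities of [1] and the bound $K$. It requires no tolerance, allows more inputs than couplings, and holds under a local condition implied by (2). With full column rank, least squares and sorting replace the integer program. The constant is optimal.
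- **Several exchanges.** Theorems 2 and 4(a) determine the trade-off between exchanges, sensitivities per exchange, and the weakest identifiable component. The quadratic condition is the case $r=N=1$. The relevant dimension turns out to be $s-1$ rather than $s$.
- **Arbitrary attacks.** Theorem 3 needs no rank, smallness or minimum-magnitude condition. It assumes only that the sparsest explanations under the complete model have the true support. By Corollary 1, the number of sensitivities it uses has optimal order.

We measure cost by disclosed information. Apart from the sorting rule, the methods solve nonconvex problems, for which we claim no running time bound.

### C. Local Setup

Fix a sampling time and a subsystem with $n$ inputs. All methods are applied to each subsystem separately. As in [1], the subsystem knows its state and the couplings are measured exactly. Put
$$
G(a,w):=h_I\big(f_I(x_I,u_I+a,\bar z_{\mathcal N_I}+w)\big)-\bar z_I,\qquad G(0,0)=0.
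$$
The coordinator observes $\hat w=\Delta z_{\mathcal N_I}$ and $y=G(\hat a,\hat w)$, where $\hat a=\Delta\hat a_I$.

We assume that $G$ is $C^2$ on a convex domain containing all points considered. Each second partial derivative has Euclidean norm at most a published constant $K>0$. Taylor's formula with integral remainder gives
$$
\|G(v)-G(v')-DG(v')(v-v')\|_2\le\tfrac K2\|v-v'\|_1^2. \tag{3}
$$

**Definition 1 (Attack Set and Weakest Component).** The attack set of $a$ is $\operatorname{supp}(a)=\{i:a_i\neq0\}$, and $\|a\|_0$ is its cardinality. We put $\beta(a):=\min_{i\in\operatorname{supp}(a)}|a_i|$, with $\beta(0)=\infty$.

Let $\Sigma_j:=\{a\in\mathbb R^n:\|a\|_0\le j\}$. Throughout, $1\le s\le n$ and $\hat a\in\Sigma_s$. Distances are taken in the $\ell_1$-norm.

## II. HIERARCHICAL IDENTIFICATION METHODS

**Method A (One Exchange).** The subsystem publishes $S:=D_aG(0,0)$ and $D_wG(0,0)$. Define
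$$
b:=y-D_wG(0,0)\hat w,\qquad L(a):=\|a\|_1+\|\hat w\|_1,\qquad \sigma:=\min_{v\in\Sigma_{2s},\,\|v\|_2=1}\|Sv\|_2 .
$$
The coordinator returns the support of any $a\in\Sigma_s$ with
$$
\|b-Sa\|_2\le\tfrac K2L(a)^2<\tfrac\sigma2\beta(a). \tag{4}
$$

If $S$ has full column rank, one may take $s=n$ and use the following *sorting rule*. Compute the least-squares solution $v=S^+b$ and order its entries as $|v_{(1)}|\ge\dots\ge|v_{(n)}|$. Return the indices of the first $j$ entries, where $j$ is the largest number with
$$
|v_{(j)}|>\frac K{2\sigma}L_j^2,\qquad L_j:=\|\hat w\|_1+\sum_{i\le j}|v_{(i)}|. \tag{5}
$$
If there is no such $j$, return the empty set.

The other two methods request sensitivities at further points. Put $F(a):=G(a,\hat w)$. An *evaluation* at $p$ returns $F(p)$ and $DF(p)$. An *exchange* is a batch of evaluations whose points are chosen before any of them is answered. For these methods, $K$ need only bound the second partial derivatives of $F$.

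The attack lies in a known compact convex set $\mathcal A\subseteq\{\|a\|_1\le\rho\}$ that is closed under setting entries to zero, such as a box of actuator limits. Write $\mathcal A_j:=\mathcal A\cap\Sigma_j$. After evaluations on a finite set $Q$, the coordinator forms
$$
\mathcal C(Q):=\Big\{a\in\mathcal A:\ \|y-F(p)-DF(p)(a-p)\|_2\le\tfrac K2\|a-p\|_1^2\ \ \forall p\in Q\Big\}. \tag{6}
$$

**Definition 2 (Separation).** For $\mu>0$, the map $F$ is *$\mu$-separating* if $\|F(a)-F(a')\|_2\ge\mu\|a-a'\|_1$ for all $a,a'\in\mathcal A_s$. We write $\kappa:=K/\mu$.

For small attacks, separation can be read off the nominal Jacobian. On $\mathcal A$, each column of $DF-S$ has norm at most $K(\rho+\|\hat w\|_1)$. Hence $\mu=\sigma/\sqrt{2s}-K(\rho+\|\hat w\|_1)$ is valid whenever it is positive.

**Method B ($r$ Exchanges).** Start with $p_0=0$. In exchange $k$, evaluate at a batch $B_k$ containing $p_{k-1}$, and put $Q_k=B_1\cup\dots\cup B_k$. Let $p_k$ minimize $\operatorname{dist}(a,Q_k)$ over $a\in\mathcal C(Q_k)\cap\Sigma_s$. Finally, return
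$$
\{i:\ |(p_r)_i|>\kappa\operatorname{dist}(p_r,Q_r)^2\}.
$$
We use two kinds of batches.

- *Single batches* are $B_k=\{p_{k-1}\}$.
- *Grid batches* have a parameter $q\ge1$. Set $R_0=\rho$ and $R_k=12\kappa(R_{k-1}/q)^2$. Then $B_k$ consists of $p_{k-1}$ and a maximal subset of $\{a\in\mathcal A_{s-1}:\|a-p_{k-1}\|_1\le R_{k-1}\}$ with pairwise distances greater than $R_{k-1}/q$.

**Method C (Arbitrary Attacks).** Fix an ordering of the subsets of $\{1,\dots,n\}$ by nondecreasing cardinality, and start with $p_0=0$. In step $k$, evaluate at $p_{k-1}$. Choose $p_k\in\mathcal C(\{p_0,\dots,p_{k-1}\})$ whose support comes first in the ordering, and report that support. This method uses neither $s$, $\mu$ nor $\beta(\hat a)$.

## III. SHARP CONDITIONS FOR GUARANTEED ATTACK IDENTIFICATION

We begin with the single exchange considered in [1].

**Theorem 1 (Exact Identification from One Exchange).** Suppose that $\sigma>0$ and
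$$
\beta(\hat a)>\frac K\sigma\big(\|\hat a\|_1+\|\hat w\|_1\big)^2. \tag{7}
$$

(a) Problem (4) is feasible, and every solution has support $\operatorname{supp}(\hat a)$.

(b) If $s=n$, the sorting rule returns $\operatorname{supp}(\hat a)$.

(c) If the right side of (7) is multiplied by any constant less than $1$, no method using only $y,\hat w,K$ and $DG(0,0)$ has this guarantee for all systems.

*Proof.* Multiplying $a,\hat w$ by $K/\sigma$, $S$ by $1/\sigma$, and $b$ by $K/\sigma^2$, we may assume $K=\sigma=1$.

(a) By (3) and (7), $\hat a$ solves (4). Suppose that two solutions $a,a'$ have supports $T\ne T'$. Order them so that $L:=L(a)\le L':=L(a')$, and put $t=L'-L$. Then
$$
\|a-a'\|_2\le\|S(a-a')\|_2\le\tfrac12(L^2+L'^2)<\beta(a').
$$
Hence $T'\subsetneq T$. The number $k=|T'|$ is positive, since $\|a'\|_1\ge\|a\|_1>0$. From $L'\ge k\beta(a')>kL'^2$ we get $L'<1/k$, so
$$
\|a-a'\|_2\le L^2+\tfrac t2(L+L')\le L^2+t/k .
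$$
Choose $i\in T\setminus T'$. Then $|a_i|>L^2$ and $\sum_{j\in T'}|a'_j-a_j|\ge t+|a_i|$. The Cauchy–Schwarz inequality gives
$$
\|a-a'\|_2^2\ge a_i^2+\frac{(t+|a_i|)^2}k\ge\Big(|a_i|+\frac tk\Big)^2>\Big(L^2+\frac tk\Big)^2,
$$
a contradiction.

(b) Put $k=\|\hat a\|_0$, $L=L(\hat a)$ and $\eta=L^2/2$. By (3), $\|v-\hat a\|_2\le\eta$. If $k=0$, then $|v_{(j)}|\le\eta\le L_j^2/2$ for every $j$, and the rule is correct.

Let $k\ge1$. The attacked entries of $v$ exceed $\eta$ in modulus and the others do not, so the attacked entries are the first $k$. Also $\eta/L<1/(2k)$. It remains to show that (5) fails for $j>k$ and holds for $j=k$. For $t\in[0,1]$ and $l\ge0$, the arithmetic–geometric mean inequality gives
$$
\sqrt{l(1-t^2)}-t\le\sqrt{2l(1-t)}-t\le(1+l/2)(1-t). \tag{8}
$$

For $j>k$, write $|v_{(j)}|=t\eta$ with $t\in[0,1]$. The error on the attack set has Euclidean norm at most $\eta\sqrt{1-t^2}$. Therefore
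$$
L_j\ge L-\eta\big(\sqrt{k(1-t^2)}-t\big)\ge L-\eta k(1-t)\ge L\,\frac{1+t}2 .
$$
The middle step is immediate for $k=1$ and follows from (8) for $k\ge2$. Thus $L_j^2/2\ge t\eta$, and (5) fails.

For $j=k$, let $i$ be the index of $v_{(k)}$ and write $|v_i|=|\hat a_i|-t\eta$ with $t\in[-1,1]$. Then $|v_i|>(2-t)\eta$ and $L_k\le L+\eta\psi$, where
$$
\psi=\max\{0,\sqrt{(k-1)(1-t^2)}-t\}.
$$
It suffices to check that $(1+\psi/(2k))^2\le2-t$.

- If $k=1$, then $\psi=\max\{0,-t\}$ and the inequality follows by expansion.
- If $k\ge2$ and $t\le0$, then $\psi\le\sqrt k$ and the left side is at most $(1+1/\sqrt8)^2<2$.
- If $k\ge2$ and $t\ge0$, then (8) bounds the left side by $(1+\frac38(1-t))^2\le2-t$.

(c) The maps $G^\pm(a)=(a_1,\ a_2\pm a_1^2/2)$ have the same value and Jacobian at $0$, and $G^+(t,0)=G^-(t,t^2)$. The two attacks have different supports. With $\hat w=0$ and small $t>0$, both satisfy the weakened condition. ∎

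Under the hypotheses of [1], condition (2) implies (7) with $s=n$ in every subsystem. Indeed, the local curvature and disturbance are at most the global ones, and the local least singular value is at least $\sigma_{\min}$. Moreover, $\sigma>0$ cannot be dropped. A nonzero kernel vector of $S$ in $\Sigma_{2s}$ is the difference of two attacks in $\Sigma_s$ with disjoint supports, and these are indistinguishable if $G$ is linear.

By part (c), weaker components require more information. The next two lemmas describe what further evaluations provide.

**Lemma 1 (Residual of Consistent Attacks).** We have $\hat a\in\mathcal C(Q)$, and every $a\in\mathcal C(Q)$ satisfies $\|F(a)-y\|_2\le K\operatorname{dist}(a,Q)^2$.

*Proof.* The first claim is (3). For $a\in\mathcal C(Q)$ and $p\in Q$, both $y$ and $F(a)$ are within Euclidean distance $\frac K2\|a-p\|_1^2$ of $F(p)+DF(p)(a-p)$. ∎

**Lemma 2 (Distance Criterion).** Let $F$ be $\mu$-separating, and put $\delta_k=\operatorname{dist}(\hat a,Q_k)$ in Method B. Then $\|p_k-\hat a\|_1\le\kappa\delta_k^2$. The output is always contained in $\operatorname{supp}(\hat a)$, and equals it if $\beta(\hat a)>2\kappa\delta_r^2$.

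*Proof.* Separation, Lemma 1 and the minimality of $p_k$ give
$$
\|p_k-\hat a\|_1\le\kappa\operatorname{dist}(p_k,Q_k)^2\le\kappa\delta_k^2 .
$$
For $k=r$, the middle term is the threshold of the method. No benign entry of $p_r$ exceeds it, and every attacked entry does if $\beta(\hat a)>2\kappa\delta_r^2$. ∎

We also need the usual volume bound. A subset of $\Sigma_j$ that lies in a ball of radius $R$ and has pairwise distances greater than $h$ has cardinality at most
$$
\binom nj\Big(1+\frac{2R}h\Big)^j. \tag{9}
$$
To see this, project the center onto each coordinate subspace of dimension $j$. There, the balls of radius $h/2$ around the points are disjoint and lie in a ball of radius $R+h/2$.

**Theorem 2 (Exact Identification from $r$ Exchanges).** Let $F$ be $\mu$-separating.

(a) With single batches, Method B returns $\operatorname{supp}(\hat a)$ if
$$
\kappa\beta(\hat a)>2\,(\kappa\|\hat a\|_1)^{2^r}.
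$$

(b) Let $\kappa\rho\le1/4$. Grid batches have at most $1+\binom n{s-1}(3q)^{s-1}$ points, and with them Method B returns $\operatorname{supp}(\hat a)$ if
$$
\kappa\beta(\hat a)>(12\kappa\rho)^{2^r}\,q^{-(2^{r+1}-2)}.
$$

*Proof.* (a) We have $\delta_1=\|\hat a\|_1$. Since $p_k\in Q_{k+1}$, Lemma 2 gives $\kappa\delta_{k+1}\le(\kappa\delta_k)^2$. Hence $(\kappa\delta_r)^2\le(\kappa\|\hat a\|_1)^{2^r}$, and Lemma 2 applies.

(b) The batch size follows from (9). Suppose that the output is wrong, and write $\beta=\beta(\hat a)$. Since $\rho\ge\delta_1\ge\dots\ge\delta_r$, Lemma 2 yields
$$
\beta\le2\kappa\delta_k^2\le\delta_k/2\qquad(1\le k\le r).
$$
Obtain $\tilde a\in\mathcal A_{s-1}$ by setting a weakest component of $\hat a$ to zero. Then $\delta_k\le\operatorname{dist}(\tilde a,Q_k)+\beta$, so $\delta_k\le2\operatorname{dist}(\tilde a,Q_k)$.

We show by induction that $\|p_k-\tilde a\|_1\le R_k$. This holds for $k=0$. If it holds for $k-1$, maximality of the grid gives $\operatorname{dist}(\tilde a,Q_k)\le R_{k-1}/q$. Consequently
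$$
\|p_k-\tilde a\|_1\le\kappa\delta_k^2+\beta\le3\kappa\delta_k^2\le12\kappa(R_{k-1}/q)^2=R_k .
$$
For $k=r$, this chain also gives $\beta\le R_r$. But $12\kappa R_r=(12\kappa\rho)^{2^r}q^{-(2^{r+1}-2)}$, which contradicts the hypothesis. ∎

The proof explains the exponent $s-1$: only attacks close to a sparser vector can be misidentified, so only the sparser vectors need a grid.

We now drop both smallness and separation. Call $a\in\mathcal A$ a *rival* if $\|a\|_0\le\|\hat a\|_0$ and $\operatorname{supp}(a)\ne\operatorname{supp}(\hat a)$. If a rival satisfies $F(a)=y$, no method can be correct for both $a$ and $\hat a$, even with the complete model. For Method C this is the only obstruction. The case $\hat a=0$ is immediate, since then every $p_k$ is $0$.

**Theorem 3 (Exact Identification of Arbitrary Attacks).** Let $\hat a\ne0$, and suppose that no rival satisfies $F(a)=y$. Then there is $\mu>0$ with
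$$
\|F(a)-y\|_2\ge\mu\|a-\hat a\|_1\quad\text{for all rivals }a. \tag{10}
$$
For any such $\mu$ and $\kappa=K/\mu$, Method C reports $\operatorname{supp}(\hat a)$ at every step
$$
k>4\binom ns(64\kappa\rho)^{s/2}+\log_2\log_2\Big(2+\frac1{\kappa\beta(\hat a)}\Big)+1. \tag{11}
$$

*Proof.* The rivals are the points of $\mathcal A$ with at most $\|\hat a\|_0$ nonzero entries that vanish at some index of $\operatorname{supp}(\hat a)$. They form a compact set at distance at least $\beta(\hat a)$ from $\hat a$. This gives (10).

The sets (6) decrease and always contain $\hat a$. Hence the true support, once reported, is reported forever. It thus suffices to count the *wrong* steps. At each of them, $p_k$ is a rival. With $e_k=\|p_k-\hat a\|_1$, Lemma 1 and (10) give
$$
\beta(\hat a)\le e_k\le\kappa\|p_k-p_j\|_1^2\qquad\text{for all }j<k. \tag{12}
$$

First consider wrong steps with $\kappa e_k>1/8$. Since $e_k\le2\rho$, we can group them by $D_i/2<e_k\le D_i$, where $D_i=2^{1-i}\rho$ and $i\ge0$. A nonempty group has $8\kappa D_i>1$. By (12), its points have pairwise distances greater than $\sqrt{D_i/(2\kappa)}$. By (9), their number is at most
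$$
\binom ns\big(1+\sqrt{8\kappa D_i}\big)^s\le\binom ns(32\kappa D_i)^{s/2}.
$$
Since $\sum_i2^{-is/2}<4$, the sum over $i$ is at most the first term of (11).

For the other wrong steps, put $x_k=4\kappa e_k\in(0,1/2]$. If $j<k$ are two such steps, (12) and the triangle inequality give $x_k\le\max\{x_j,x_k\}^2$. Because $x_k>x_k^2$, it follows that $x_k\le x_j^2$. The existence of $l\ge1$ such steps therefore implies $4\kappa\beta(\hat a)\le2^{-2^{l-1}}$. So $l$ is at most the sum of the remaining terms of (11). ∎

**Remark 1.** Suppose that measurement or model errors leave only $\|y-F(\hat a)\|_2\le\nu$, with $\nu$ known. Add $\nu$ to the right side of the inequality in (6). Lemma 1 and Theorem 3 then hold, with the same proofs, for $\|F(a)-y\|_2-\nu$ in place of $\|F(a)-y\|_2$. The hypothesis becomes that no rival explains $y$ within $\nu$.

It remains to show that Theorems 2 and 3 are optimal. Fix $n,s,K,\mu,\rho$, and let $\mathcal A=\{\|a\|_1\le\rho\}$. An *instance* consists of an attack $\hat a\in\mathcal A_s$ and a $\mu$-separating map $F$ on $\mathbb R^n$ with second partial derivatives bounded by $K$. Every such map arises from a subsystem: take a scalar coupling with $\hat w\ne0$ and $G(a,w)=F(a)-(1-w/\hat w)F(0)$. A method knows the parameters and $y=F(\hat a)$, and may evaluate anywhere in $\mathbb R^n$.

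Put $\lambda=2\sqrt s$. Fix a matrix $\Phi$ whose columns have norm at most $\lambda$ and which satisfies $\|\Phi v\|_2\ge\|v\|_1$ on $\Sigma_{2s}$. One choice is $\sqrt{2s}$ times the identity. There are also matrices $\Psi$ with $O(s\log(en/s))$ rows and $\frac23\|v\|_2^2\le\|\Psi v\|_2^2\le\frac43\|v\|_2^2$ on $\Sigma_{2s}$ [13]. The choice $\Phi=\sqrt{3s}\,\Psi$ gives hard instances with few couplings.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ and $\chi=1$ on $[-\frac12,\frac12]$. Set
$$
C_\chi=\max\{1,\|\chi'\|_\infty^2,\|\chi''\|_\infty\},\qquad \vartheta=\frac{\kappa}{2\lambda C_\chi}\le\kappa .
$$

**Lemma 3 (Nested Perturbations).** Let $\xi_0=0,\xi_1,\dots,\xi_\ell\in\mathbb R^n$ and $t_1,\dots,t_\ell>0$ satisfy
$$
\|\xi_k-\xi_{k-1}\|_1\le H_k:=\vartheta t_k^2\quad(1\le k\le\ell),\qquad H_{k+1}+t_{k+1}\le t_k/2\quad(1\le k<\ell).
$$
Put $W_k=\xi_k+(-t_k,t_k)^n$ and $\phi_k(a)=\prod_i\chi\big((a-\xi_k)_i/t_k\big)$. For $0\le j\le\ell$, define
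$$
F_j(a)=\sqrt2\,\mu\Big(\Phi\Big[a-\sum_{k=1}^j\phi_k(a)(\xi_k-\xi_{k-1})\Big],\ \ \lambda\sum_{k=1}^jH_k\phi_k(a)\Big).
$$
Then $F=F_\ell$ is $\mu$-separating on all of $\Sigma_s$, and its second partial derivatives are bounded by $K$. The value $F(\xi_\ell)$ does not depend on $\xi_1,\dots,\xi_\ell$. For $j<\ell$, evaluations of $F$ and $F_j$ agree outside $W_{j+1}$.

*Proof.* We have $W_{k+1}\subseteq W_k$ and $\phi_k=1$ on $W_{k+1}$. Also, $\phi_k$ vanishes near every point outside $W_k$. This proves the last claim and gives $F(\xi_\ell)=\sqrt2\mu(0,\lambda\sum_kH_k)$.

Near any point, at most one $\phi_k$ is nonconstant. Since $\|\Phi v\|_2\le\lambda\|v\|_1$ for all $v$, a second partial derivative of $F$ there has norm at most $2\mu\lambda H_kC_\chi/t_k^2=K$.

Every vector $(\phi_k(a))_k$ has the form $(1,\dots,1,*,0,\dots,0)$ with $*\in[0,1]$. For given $a,a'\in\Sigma_s$, the differences $\Delta_k=\phi_k(a)-\phi_k(a')$ are therefore all nonnegative or all nonpositive. Write $F(a)-F(a')=\sqrt2\mu(X,Y)$. Then $|Y|=\lambda\sum_kH_k|\Delta_k|$, and
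$$
\|a-a'\|_1\le\|\Phi(a-a')\|_2\le\|X\|_2+|Y|\le\|F(a)-F(a')\|_2/\mu .\qquad∎
$$

**Theorem 4 (Limits of Identification).** Let $c=2^{-19}s^{-5/2}/C_\chi$. The following hold for all methods, including randomized ones.

(a) Let $s\ge2$ and $\kappa\rho\le1$. A method with $r$ exchanges of at most $N$ evaluations each is correct with probability less than $3/4$ on some instance with
$$
\kappa\beta(\hat a)\ge(c\kappa\rho)^{2^r}N^{-(2^{r+1}-2)/(s-1)}.
$$

(b) Let $s<n$ and $c\kappa\rho\ge1$. A method with at most $\binom ns(c\kappa\rho)^{s/2}$ evaluations in total is correct with probability less than $3/4$ on some instance with $\beta(\hat a)\ge\rho/(2s)$.

*Proof.* We draw the points of Lemma 3 at random and put $\hat a=\xi_\ell$. The observation $y$ is then the same for all draws. By averaging, it suffices to bound the success probability of deterministic methods. We extend a method arbitrarily, within its budget, to answers that fit no instance.

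(a) Take $\ell=r+1$ and $H_1=\rho/2$, which fixes $t_1$. For $k\le r$, set
$$
q_k=2^{k+2}\lceil N^{1/(s-1)}\rceil,\qquad t_{k+1}=\frac{H_k}{8sq_k}.
$$
Since $\vartheta t_1=\sqrt{\vartheta H_1}\le1$, induction gives $H_k\le t_k$ and $t_{k+1}\le H_k/(8s)$. So the nesting condition of Lemma 3 holds.

Draw the increments $\xi_k-\xi_{k-1}$ independently. For $k\le r$, the first $s-1$ entries are independent and uniform on
$$
\{H_k/(2s)+4jt_{k+1}:\ j=1,\dots,q_k\}\subset\big(H_k/(2s),\,H_k/s\big],
$$
and the others vanish. The last increment is either $0$ or $H_{r+1}$ times the $s$-th unit vector, according to a fair coin. This coin determines the attack set. We have $\hat a\in\Sigma_s$, $\|\hat a\|_1\le\sum_kH_k\le\rho$ and $\beta(\hat a)\ge H_{r+1}$.

Consider a simulated run in which exchange $k$ is answered using $F_k$. Its output is independent of the coin, and its points in exchange $k$ depend only on $\xi_1,\dots,\xi_{k-1}$. Conditional on these, the cube
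$$
V_k=\xi_k+(-2t_{k+1},2t_{k+1})^n\supseteq W_{k+1}
$$
is uniform among $q_k^{s-1}$ disjoint cubes. Exchange $k$ thus meets $V_k$ with probability at most $N/q_k^{s-1}\le2^{-k-2}$. If this happens for no $k$, the simulated and actual runs coincide by Lemma 3. The success probability is therefore at most $\frac12+\sum_{k=1}^r2^{-k-2}<\frac34$.

Finally, $x_k=\vartheta H_k$ satisfies $x_{k+1}=(x_k/(8sq_k))^2$, and $8sq_k\le2^{k+6}sN^{1/(s-1)}$. We have $\sum_{k=1}^r2^{r+1-k}=2^{r+1}-2$ and $\sum_{k=1}^r(k+6)2^{r+1-k}\le16\cdot2^r$. Hence
$$
\kappa\beta(\hat a)\ge x_{r+1}\ge\big(2^{-16}s^{-2}x_1\big)^{2^r}N^{-(2^{r+1}-2)/(s-1)},
$$
and $2^{-16}s^{-2}x_1=c\kappa\rho$.

(b) Take $\ell=1$, $H_1=\rho$ and
$$
q=\Big\lfloor\frac\rho{4st_1}\Big\rfloor=\big\lfloor2^{13/2}\sqrt{c\kappa\rho}\big\rfloor\ge32\sqrt{c\kappa\rho}.
$$
Draw $\xi_1$ uniformly among the vectors with exactly $s$ nonzero entries, each in $\{\rho/(2s)+2jt_1:j=1,\dots,q\}$. Then $\|\xi_1\|_1\le\rho$ and $\beta(\xi_1)\ge\rho/(2s)$, and the $\binom nsq^s$ possible cubes $W_1$ are disjoint.

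The run answered by $F_0$ meets $W_1$ with probability at most $1/32$. Otherwise it coincides with the actual run. Its output is a fixed set, which is correct with probability at most $1/\binom ns\le1/2$. ∎

We can now compare the bounds. Say that a method *resolves* $\beta_0>0$ if it is correct with probability at least $3/4$ on every instance with $\beta(\hat a)\ge\beta_0$.

**Corollary 1 (Optimal Use of Sensitivities).** Let $s\ge2$.

(a) Let $\kappa\rho\le1/4$, and let $\beta^*(r,N)$ be the infimum of the values resolvable by $r$ exchanges of at most $N$ evaluations each. There is $C=C(n,s)$ such that, for all $r,N\ge1$,
$$
(c\kappa\rho)^{2^r}\ \le\ \kappa\,\beta^*(r,N)\,N^{(2^{r+1}-2)/(s-1)}\ \le\ (C\kappa\rho)^{2^r}.
$$

(b) Let $s<n$, $c\kappa\rho\ge1$ and $\beta_0\le\rho/(2s)$. Up to factors depending only on $s$, the least number of evaluations that resolves $\beta_0$ is
$$
\binom ns(\kappa\rho)^{s/2}+\log_2\log_2\Big(2+\frac1{\kappa\beta_0}\Big).
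$$

Both upper bounds are attained by deterministic methods.

*Proof.* (a) The lower bound is Theorem 4(a). Put $N_0=2\binom n{s-1}3^{s-1}$ and $q=(N/N_0)^{1/(s-1)}$. Apply Theorem 2(b) if $q\ge1$, and Theorem 2(a) otherwise. In both cases $\kappa\beta^*\le(12\kappa\rho)^{2^r}q^{-(2^{r+1}-2)}$, so $C=12N_0^{2/(s-1)}$ works.

(b) Separation implies (10), so Theorem 3 gives the upper bound. Theorem 4(b) gives the first term of the lower bound.

For the second term, view a method with $r$ evaluations as one with $r$ exchanges and $N=1$. Apply the construction of Theorem 4(a) with radius $1/\kappa\le\rho$. Its maps are separating on all of $\Sigma_s$, so they are also instances for radius $\rho$. Resolving $\beta_0$ thus requires $c^{2^r}<\kappa\beta_0$. This gives $2+1/(\kappa\beta_0)\le(2/c)^{2^r}$, that is,
$$
r\ge\log_2\log_2\big(2+1/(\kappa\beta_0)\big)-\log_2\log_2(2/c).
$$
Since $r\ge1$, the subtracted constant costs only a factor depending on $s$. The larger of two lower bounds is at least half their sum, which completes the proof. ∎

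## IV. APPLICATION TO POWER SYSTEMS

For the swing equations used in [1], the constants can be bounded analytically. The buses of a subsystem obey
$$
m_i\ddot\theta_i+d_i\dot\theta_i=u_i+a_i-P_i(\theta),\qquad P_i(\theta)=\sum_{j\ne i}k_{ij}\sin(\theta_i-\theta_j),
$$
with $m_i>0$, $d_i\ge0$ and $k_{ij}=k_{ji}\ge0$. Inputs and outside angles are held constant over the sampling interval $[0,\Delta t]$. Up to a constant, $F(a)$ consists of the final angles at the coupling buses.

Let $\gamma_i$ be the integral over this interval of the nonnegative impulse response of $m_i\ddot\theta_i+d_i\dot\theta_i$. Thus $\gamma_i\sim\Delta t^2/(2m_i)$ as $\Delta t\to0$. Let $\gamma_-$ and $\gamma_+$ be the least and largest $\gamma_i$, and assume
$$
\alpha:=2\gamma_+\max_i\sum_jk_{ij}<1 .
$$

The trajectory solves $\theta=\theta^0+\Gamma(a-P(\theta))$, where $\Gamma$ is convolution with the impulse responses and $\theta^0$ does not depend on $a$. In the norm $\sum_i\max_t|\theta_i(t)|$, the operator $\Gamma$ has norm at most $\gamma_+$. By symmetry of the $k_{ij}$, the first two derivatives of $\Gamma\circ P$ have norm at most $\alpha$. Differentiating the fixed-point equation once bounds each $\partial\theta/\partial a_i$ by $\gamma_+/(1-\alpha)$. Differentiating again shows that $F$ admits
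$$
K=\frac{\alpha\gamma_+^2}{(1-\alpha)^3}.
$$
Method C can therefore be run for attacks at any buses, including unmeasured ones.

Suppose now that the attackable buses are coupling buses. At these buses, $F(a)-F(a')$ differs from $(\gamma_i(a_i-a_i'))_i$ by a vector of norm at most $\alpha\gamma_+\|a-a'\|_1/(1-\alpha)$. Hence $F$ is separating, for attacks of every size, with
$$
\mu=\frac{\gamma_-}{\sqrt{2s}}-\frac{\alpha\gamma_+}{1-\alpha},
$$
provided this is positive. It follows that $\kappa=O(\Delta t^4)$. For fixed $r$ and bounded attacks, Theorem 2(a) resolves components of size $O(\Delta t^{4(2^r-1)})$.

As an illustration, take $m_i=1$, $d_i=0$, $\max_i\sum_jk_{ij}=10$, $\Delta t=0.1$ and $s=3$. Then $\kappa<0.0024$. For $\|\hat a\|_1\le4$, identification is guaranteed after one evaluation if $\beta(\hat a)\ge0.08$, and after two if $\beta(\hat a)\ge10^{-5}$.

## V. CONCLUSION

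One nominal linearization identifies the attack set under a local quadratic condition, without an attack-dependent tolerance or full column rank. The constant in this condition cannot be lowered. Each further exchange doubles the exponent, and finitely many evaluations identify every attack that sparse recovery with the complete model identifies. The trade-off for small attacks and the total number of evaluations for large attacks are optimal up to the constants in Corollary 1. How few exchanges suffice for large attacks at the optimal number of evaluations remains open.
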